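\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Cfb}{\mathcal C^{\mathsf{fb}}}
\newcommand{\Cwo}{\mathcal C^{\mathsf{wo}}}
\newcommand{\Sd}{\Sigma_{\mathsf d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Noise Thresholds for Gaussian Broadcast Channels with Non-Gaussian Feedback Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passive feedback over sufficiently noisy Gaussian links is known to leave the
capacity region of a two-user Gaussian broadcast channel with unequal noise
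variances unchanged. We prove such a threshold for links that need be neither
Gaussian nor additive, and for every forward noise correlation in $(-1,1)$.
The sub-Gaussian constant of a link's score function takes the place of its
inverse noise variance. When the condition fails, feedback helps at all
sufficiently large powers if the links are Gaussian, even after bounded noise
and erasures are added. In the same sense, the threshold is asymptotically
tight, as the noise scale grows, for any additive link from the stronger
receiver with a sub-Gaussian score. Finally, for an arbitrary memoryless
feedback channel, we give a single-letter inequality that holds if and only
if feedback is useless under all asymptotically quadratic input cost
constraints.
\end{abstract}

\section{Introduction}

Whether feedback helps a broadcast channel depends on how the outputs are
related. El~Gamal proved that it gives no gain on physically degraded
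channels, discrete~\cite{Gamal78} or Gaussian~\cite{Gamal81}.
Dueck~\cite{Dueck80} found a channel on which it does, and Ozarow and
Leung~\cite{Ozarow84} obtained gains on the Gaussian broadcast channel (GBC).
Gains can survive noise in the feedback path~\cite{SW13,VP13}. If the
receivers may code over that path, an arbitrarily small feedback rate is
often enough~\cite{WW13}.

Passive feedback, in which the outputs are returned without coding, behaves
differently. Pillai and Prabhakaran~\cite{PP15} considered a two-user GBC
whose stronger output is returned over an additive Gaussian link. For a range
of nonnegative forward noise correlations, they showed that the capacity
region is unchanged once the feedback noise variance passes a threshold. Ravi,
Pillai, Prabhakaran and Wigger~\cite{RPPW21} found the exact threshold for
independent forward noises and Gaussian links from both receivers, and
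treated two further Gaussian models in~\cite{RPPW21b}. The converses
of~\cite{PP15,RPPW21} form linear combinations of the noises that are
uncorrelated with, and hence independent of, what the sender learns. That
step requires Gaussian feedback noise.

This paper removes the Gaussian assumption on the feedback path. We measure a
link by its \emph{sensitivity}, the sub-Gaussian constant of its score
function. Our main result (Theorem~\ref{thm:main}) is an explicit condition
on the sensitivities of the two links under which feedback is useless. It
contains the main theorem of~\cite{PP15} and the converse of~\cite{RPPW21}
with the same constants. It also covers all correlations in $(-1,1)$,
Laplace, logistic and Cauchy noise, and non-additive links.

We then study tightness under a power constraint, using a scheme that exploits
rare feedback values (Theorem~\ref{thm:rare}). For Gaussian links, the
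condition for feedback to be useless at every power does not move at all when
bounded noise and erasures are added. For any additive link of finite
sensitivity from the stronger receiver, our condition is asymptotically tight
as the noise scale grows. On the other hand, bounded feedback noise of any
variance permits a gain at high power, unless the channel is physically
degraded. So the theorem of~\cite{PP15} cannot be extended in terms of
variance alone.

Both directions rest on one information inequality, a feedback version of the
less noisy order of K\"orner and Marton~\cite{KM77}. For an arbitrary
memoryless feedback channel, we show that this inequality holds exactly when
feedback is useless under every asymptotically quadratic cost constraint
(Theorem~\ref{thm:iff}).

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:thresh}
proves the threshold. Section~\ref{sec:rare} treats additive links at high
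power, and Section~\ref{sec:iff} treats arbitrary feedback channels. Open
questions appear in Section~\ref{sec:conc}. Two lemmas are proved in the
appendix.

\section{System Model}\label{sec:model}

Receiver $k\in\{1,2\}$ observes $Y_k=X+Z_k$. The noise $Z=(Z_1,Z_2)^\top$ is
i.i.d.\ over time with law $\mathcal N(0,\Sigma)$, where
\[
\Sigma=\begin{bmatrix}\sigma_1^2&\kappa\\ \kappa&\sigma_2^2\end{bmatrix},
\qquad \kappa=\rho\sigma_1\sigma_2 .
\]
Throughout, $0<\sigma_1<\sigma_2$ and $|\rho|<1$. We put
\[
\Delta=\sigma_2^2-\sigma_1^2,\qquad \omega^2=(1-\rho^2)\sigma_2^2 .
\]
The channel is physically degraded when $\kappa=\sigma_1^2$, and $\Sd$
denotes the covariance matrix in that case. Logarithms are natural.

After each channel use, the sender observes the output $S$ of a memoryless
feedback channel $\sP_{S|Y_1Y_2}$ with a standard Borel output alphabet. The
messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The
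input $X_i$ is a function of $(W_1,W_2,S^{i-1})$, and must satisfy
$\sum_{i=1}^n\E\,c(X_i)\le nP$. We call the constraint $(c,P)$
\emph{admissible} if $c\ge0$ is continuous, $c(x)/x^2\to1$ as
$|x|\to\infty$, and $P>\min c$. The \emph{power constraint} is the case
$c(x)=x^2$.

\begin{defn}
The region $\Cfb$ is the closure of the set of rate pairs at which each
receiver can decode its message with vanishing average error probability. The
corresponding region without feedback is $\Cwo$.
\end{defn}

The region $\Cwo$ is the superposition coding region~\cite{GK11}, that is,
the closure of the set of nonnegative pairs with
\begin{equation}\label{eq:sup}
R_1\le I(X;Y_1|U),\qquad R_2\le I(U;Y_2)
\end{equation}
for some $U\to X\to(Y_1,Y_2)$ with $\E\,c(X)\le P$. Under the power
constraint, its boundary consists of the points
\begin{equation}\label{eq:bdry}
r(p)=\Big(\frac12\log\frac{p+\sigma_1^2}{\sigma_1^2},\
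\frac12\log\frac{P+\sigma_2^2}{p+\sigma_2^2}\Big)
\end{equation}
for $0\le p\le P$. They are attained by independent Gaussian $U$ and $X-U$
with variances $P-p$ and $p$.

We speak of \emph{separate links} if $S=(S^{(1)},S^{(2)})$ and
$\sP_{S|Y_1Y_2}=\sP_{S^{(1)}|Y_1}\sP_{S^{(2)}|Y_2}$.

\begin{defn}
Suppose that a link has a density $f(s|y)$, with respect to some
$\sigma$-finite measure, that is locally absolutely continuous in $y$ with
derivative $\ell(s|y)f(s|y)$. Its \emph{sensitivity} is the least $v\ge0$ such
that the score $\ell$ satisfies
\[
\E\big[e^{t\ell(S|y)}\,\big|\,Y=y\big]\le e^{vt^2/2}
\quad\text{for all }t,y\in\mathbb R .
\]
If there is no such density or no such $v$, the sensitivity is infinite. For
an additive link $S=Y+N$ we denote it by $v(N)$.
\end{defn}

An absent link has sensitivity zero. Further processing of a link's output
replaces the score by a conditional expectation of it. By Jensen's inequality,
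this cannot increase the sensitivity. Some examples with scale parameter $a$
follow.
\begin{center}
\begin{tabular}{llc}
Noise $N$ & Law of $a\ell$ & $1/v(N)$\\ \hline
Gaussian & $\mathcal N(0,1)$ & $a^2$\\
Laplace & uniform on $\{-1,1\}$ & $a^2$\\
Logistic & uniform on $[-1,1]$ & $3a^2$\\
Cauchy & sine of a uniform angle & $2a^2$
\end{tabular}
\end{center}
In each row, the law is symmetric and its even moments are at most those of a
Gaussian with the same variance, so $v=\E\,\ell^2$. A non-additive example is
the one-bit link $S=\sgn(Y+N)$ with logistic $N$. Its score has range $1/a$,
so $v\le1/(4a^2)$ by Hoeffding's lemma.

Given any input law $\sP_X$, a \emph{description} is a finite-valued random
variable $T$ with $T\to(X,S)\to(Y_1,Y_2)$. We associate with it the quantities
\[
\alpha=I(T;X|Y_1),\qquad \beta=I(T;X,S|Y_2).
\]
When two joint laws $\sQ$ and $\sP$ are in use, $D_V$ stands for the
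divergence $D(\sQ_V\|\sP_V)$ between the two laws of $V$.

\section{Feedback Sensitivity Thresholds}\label{sec:thresh}

The following theorem shows that links of small sensitivity are useless,
whatever their form.

\begin{theorem}\label{thm:main}
Consider separate links with sensitivities at most $v_1,v_2<\infty$. Then
$\Cfb=\Cwo$ under every admissible constraint, and in particular at every
power, provided that
\begin{equation}\label{eq:thresh}
\Psi:=(\sigma_1^2-\kappa)^2v_1
+\frac{(\sigma_2^2-\kappa)^2v_2}{1+\omega^2v_2}\ \le\ \Delta .
\end{equation}
\end{theorem}

With feedback from receiver~1 only, \eqref{eq:thresh} reads
\begin{equation}\label{eq:one}
\frac1{v_1}\ \ge\ \tau_*^2:=\frac{(\sigma_1^2-\kappa)^2}{\Delta}.
\end{equation}
For a Gaussian link and $0\le\rho\le\sigma_1/\sigma_2$, this is
\cite[Theorem~1]{PP15}. For $\rho=0$, condition \eqref{eq:thresh} becomes
\[
(1+\sigma_1^2v_1)(1+\sigma_2^2v_2)\le\sigma_2^2/\sigma_1^2 ,
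\]
which for Gaussian links is the condition of \cite[Theorem~1]{RPPW21}.

The theorem cannot be obtained by passing to a physically degraded channel
with the same laws of $(Y_1,S)$ and $(Y_2,S)$ given $X$. To see this, take
$\sigma_1^2=1$, $\sigma_2^2=1.04$, $\rho=0$ and $S=Y_1+N$, with Laplace noise
of scale $5$. Then \eqref{eq:one} holds. Gaussian integration by parts gives
\[
\E[(Y_1-Y_2)\sgn S\,|\,X=0]=\tfrac15\E\,e^{-|Z_1|/5}\ge0.16 ,
\]
and the left side depends only on those two laws. By completeness of the
Gaussian location family, a degrading channel must add $\mathcal N(0,0.04)$
noise. This would force $\E|Y_1-Y_2|=0.2\sqrt{2/\pi}<0.16$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The assumption on the links enters only through the next lemma, which is
proved in the appendix.

\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:main}, every input law and every
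description satisfy
\begin{equation}\label{eq:fln}
I(T;X|Y_1)\le I(T;X,S|Y_2).
\end{equation}
\end{lemma}

By the Markov chain defining $T$, \eqref{eq:fln} is equivalent to
\begin{equation}\label{eq:fln2}
I(T;Y_2)\le I(T;Y_1)+I(T;S|X,Y_1).
\end{equation}
This form extends to real vectors $T$. Indeed, quantizing $T$ can only lower
the right side, and the left side is a supremum over finite quantizations.

Fix a code of length $n$ and define
\begin{gather*}
U_i=(W_2,Y_2^{i-1}),\qquad T_i=(Y_{1,i+1},\dots,Y_{1n}),\\
V_i=(W_1,W_2,S^{i-1},Y_1^{i-1},Y_2^{i-1}).
\end{gather*}
We will apply \eqref{eq:fln2} to the future outputs $T_i$. Its last term will
cancel against the uncertainty that the feedback adds at receiver~1.

The pair $(U_i,X_i)$ is a function of $V_i$, and the joint law factors as
$\sP_{V_i}\sP_{Y_{1i}Y_{2i}S_i|X_i}\sP_{T_i|V_iS_i}$. Hence $V_i$ is
independent of $(Y_{1i},Y_{2i},S_i)$ given $(U_i,X_i)$, and
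$T_i\to(U_i,X_i,S_i)\to(Y_{1i},Y_{2i})$. Applying \eqref{eq:fln2} for each
value of $U_i$ gives
\begin{align}
&I(T_i;Y_{2i}|U_i)-I(T_i;Y_{1i}|U_i)\notag\\
&\quad\le I(T_i;S_i|U_i,X_i,Y_{1i})\notag\\
&\quad\le I(T_i,V_i;S_i|U_i,X_i,Y_{1i})\notag\\
&\quad=I(T_i;S_i|V_i,Y_{1i}).\label{eq:step}
\end{align}

Next we use two telescoping sums of the kind that underlies the Csisz\'ar sum
identity~\cite{GK11}. All entropies in them are finite, because the outputs
have finite variance and contain fresh Gaussian noise. Since
$(Y_{1i},T_i)=T_{i-1}$,
\begin{align*}
&h(Y_1^n|W_2)=\sum_i\big[h(Y_{1i},T_i|U_i)-h(T_i|U_{i+1})\big]\\
&=\sum_i\big[h(Y_{1i}|U_i)+I(T_i;Y_{2i}|U_i)-I(T_i;Y_{1i}|U_i)\big],\\
&h(Y_1^n|W_1,W_2)=\sum_i\big[h(Y_{1i},T_i|V_i)-h(T_i|V_{i+1})\big]\\
&=\sum_i\big[h(Z_1)+I(T_i;S_i,Y_{2i}|V_i,Y_{1i})\big].
\end{align*}
Subtracting and using \eqref{eq:step}, we get
\[
I(W_1;Y_1^n|W_2)\le\sum_iI(X_i;Y_{1i}|U_i).
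\]
The chain rule also gives $I(W_2;Y_2^n)\le\sum_iI(U_i;Y_{2i})$. Let $K$ be an
independent uniform time index, and put $U=(U_K,K)$ and $X=X_K$. By Fano's
inequality, the rates satisfy \eqref{eq:sup} up to terms that vanish with the
error probability as $n\to\infty$. Thus $\Cfb\subseteq\Cwo$, and the reverse
inclusion is immediate.
\end{IEEEproof}

\section{Additive Feedback Links at High Power}\label{sec:rare}

In this section we use the power constraint. Each link is either absent or
\emph{additive with erasures}. Such a link outputs $Y_k+N_k$, except that
with some probability in $[0,1)$ it outputs an erasure symbol. The link noises
and erasure events are independent of each other and of $(X,Z)$.

Let $\tilde S$ be obtained by subtracting $X$ from the unerased components of
$S$. Then $(Z,\tilde S)$ is independent of $X$, and the sender's estimate of
the forward noise is $\hat Z=\E[Z|\tilde S]$. Feedback helps as soon as this
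estimate is not sub-Gaussian with covariance proxy $\Sd$.

\begin{theorem}\label{thm:rare}
Suppose that, for some $t\in\mathbb R^2$,
\begin{equation}\label{eq:mgf}
\log\E\,e^{t^\top\hat Z}>\tfrac12\,t^\top\Sd\,t .
\end{equation}
Then $\Cfb\ne\Cwo$ for all sufficiently large $P$.
\end{theorem}

\begin{IEEEproof}
We use the following coding lemma, proved in the appendix. It holds for any
feedback channel and any admissible constraint.

\begin{lemma}\label{lem:code}
Let $T$ be a description for an input $X$ with $\E\,c(X)\le P$. Let
$U\to X'\to(Y_1',Y_2')$ be another use of the channel, with $\E\,c(X')\le P$.
Put $r_1=I(X';Y_1'|U)$, $r_2=I(U;Y_2')$ and $\delta=I(U;Y_1')-r_2$. If
$0<\lambda<1$ and $\lambda H(T)<(1-\lambda)\min\{r_2,\delta\}$, then
\[
(1-\lambda)(r_1,r_2)+\lambda\big(I(X;Y_1)+\alpha,\,-\beta\big)\in\Cfb .
\]
\end{lemma}

Take $X\sim\mathcal N(0,P)$ and write
$\mu_p=(p+\sigma_2^2)/(p+\sigma_1^2)$. It suffices to find a description with
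\begin{equation}\label{eq:goal}
\alpha>\mu_P\beta .
\end{equation}
Indeed, the point $r(p)$ in \eqref{eq:bdry} maximizes $R_1+\mu_pR_2$ over
$\Cwo$, and has $r_2,\delta>0$ when $p<P$. As $p\uparrow P$, this maximum
tends to $I(X;Y_1)$. So for $p$ close to $P$, \eqref{eq:goal} makes
$I(X;Y_1)+\alpha-\mu_p\beta$ exceed the maximum. Lemma~\ref{lem:code}, with a
small $\lambda$, then gives a point outside $\Cwo$.

Let $\Lambda$ be the left side of \eqref{eq:mgf}. Define a new law $\sQ$ of
$(Z,\tilde S)$ by the density $e^{t^\top\hat Z-\Lambda}$ with respect to the
true law $\sP$. By Jensen's inequality this density is square integrable, so
$Z$ has finite variance under $\sQ$. Put $m=\E_\sQ Z=\E_\sQ\hat Z$. Then
\begin{align}
D_{\tilde S}&=t^\top m-\Lambda<t^\top m-\tfrac12t^\top\Sd t
\le\tfrac12m^\top\Sd^{-1}m\notag\\
&=\frac{m_1^2}{2\sigma_1^2}+\frac{(m_2-m_1)^2}{2\Delta}
\le D_{Z_1}+\frac{\Delta\theta^2}2,\label{eq:tilt}
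\end{align}
where $\theta=(m_2-m_1)/\Delta$.

Under $\sQ$, let $X\sim\mathcal N(\theta P,P)$ be independent of
$(Z,\tilde S)$. Then
\[
D_{XY_1}=\frac{\theta^2P}2+D_{Z_1},\qquad
D_{XS}=\frac{\theta^2P}2+D_{\tilde S}.
\]
The entropy of $Y_k$ under $\sQ$ lies between $\frac12\log2\pi eP$ and
$\frac12\log2\pi e(P+\Var_\sQ Z_k)$. Therefore
\[
D_{Y_k}=\frac{(\theta P+m_k)^2}{2(P+\sigma_k^2)}+O(1/P).
\]
Since $P(\mu_P-1)\to\Delta$ as $P\to\infty$, it follows that
\begin{align*}
\Phi&:=D_{XY_1}-D_{Y_1}-\mu_P(D_{XS}-D_{Y_2})\\
&\longrightarrow-\frac{\Delta\theta^2}2+\theta(m_2-m_1)+D_{Z_1}-D_{\tilde S}.
\end{align*}
This limit is positive by \eqref{eq:tilt}. Fix any $P$ with $\Phi>0$.

The density $g=d\sQ/d\sP$ is a function of $(X,S)$. Replace $\sQ$ by its
conditional law given $\{g\le L\}$. For each of the four variables $V$
appearing in $\Phi$, we have
$\E_\sP[g1_{\{g\le L\}}|V]\uparrow\E_\sP[g|V]$ as $L\to\infty$. The four
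divergences then converge by dominated convergence. We may thus assume that
$g$ is bounded and that $\Phi>0$ still holds.

Finally, we turn divergences into mutual informations by means of a rare
event, as in~\cite{AGKN13}. Let $T$ be binary, with
$\Pr(T=1|X,S)=\epsilon g(X,S)$. For each of the four variables,
$I(T;V)=\epsilon D_V+O(\epsilon^2)$. Hence
$\alpha-\mu_P\beta=\epsilon\Phi+O(\epsilon^2)$, which gives \eqref{eq:goal}
for small $\epsilon$.
\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:rare} match for the following class of
links. It includes Gaussian links followed by a subtractively dithered uniform
quantizer of any step size, and links that are almost always erased.

\begin{corollary}\label{cor:exact}
On each link that is present, let $N_k=N_k'+N_k''$, where
$N_k'\sim\mathcal N(0,\tau_k^2)$ and $N_k''$ is bounded and independent of
$N_k'$. Allow any erasure probabilities less than one.
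\begin{enumerate}
\item[(a)] Suppose all these $\tau_k$ are positive. Put $v_k=1/\tau_k^2$, with
$v_k=0$ for an absent link. Then $\Cfb=\Cwo$ at every power if and only if
\eqref{eq:thresh} holds. Otherwise $\Cfb\ne\Cwo$ for all large $P$.
\item[(b)] If some $\tau_k=0$ and $\kappa\ne\sigma_1^2$, then $\Cfb\ne\Cwo$
for all large $P$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In (a) the sensitivities are at most $v_k$, so Theorem~\ref{thm:main} gives
sufficiency.

For the other claims, let $\hat Z'$ be the conditional mean of $Z$ given the
variables $Z_k+N_k'$. It is a linear function of them, and is Gaussian with
some covariance $M$. Also $\hat Z=\E[\hat Z'|\tilde S]$. When there is no
erasure, $\tilde S$ determines the variables $Z_k+N_k'$ up to a bounded error,
so $\|\hat Z-\hat Z'\|$ is at most a constant $A$. This event has probability
$q>0$ and is independent of $\hat Z'$. Hence
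\[
\log\E\,e^{t^\top\hat Z}\ge\tfrac12t^\top Mt-A\|t\|+\log q .
\]
If $\det(\Sd-M)<0$, a large multiple of an eigenvector with negative
eigenvalue therefore satisfies \eqref{eq:mgf}.

In (a) we have $\Sigma-M=(\Sigma^{-1}+\diag(v_1,v_2))^{-1}$, that is,
\[
\Sigma-M=\frac1d\begin{bmatrix}\sigma_1^2(1+\omega^2v_2)&\kappa\\
\kappa&\sigma_2^2+\sigma_1^2\omega^2v_1\end{bmatrix},
\]
where $d=1+\sigma_1^2v_1(1+\omega^2v_2)+\sigma_2^2v_2$. The matrix $\Sd-M$ is
obtained by adding $\sigma_1^2-\kappa$ to the off-diagonal entries. Thus
\begin{align*}
d\det(\Sd-M)&=\sigma_1^2\Delta-(\sigma_1^2-\kappa)^2(d-1)\\
&=\sigma_1^2(1+\omega^2v_2)(\Delta-\Psi),
\end{align*}
which is negative when \eqref{eq:thresh} fails. In (b), the $k$th row and
column of $\Sigma-M$ vanish, so $\det(\Sd-M)=-(\sigma_1^2-\kappa)^2<0$.
\end{IEEEproof}

We now return to the model of~\cite{PP15}, with an arbitrary noise law.
Recall $\tau_*^2$ from \eqref{eq:one}.

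\begin{corollary}\label{cor:one}
Let $S=Y_1+N$, and put
\[
\tau_-^2=\frac1{v(N)},\qquad \tau_+^2=\frac1{v(N+Z_1)}-\sigma_1^2 .
\]
If $v(N)<\infty$ and $\tau_*^2\le\tau_-^2$, then $\Cfb=\Cwo$ at every power.
If $\tau_*^2>\tau_+^2$, then $\Cfb\ne\Cwo$ for all large $P$. We always have
$\tau_+^2\le\Var N$. If $N=aN_0$ with $v(N_0)<\infty$, then
$\tau_+^2/\tau_-^2\to1$ as $a\to\infty$ with $\sigma_1$ fixed.
\end{corollary}

\begin{IEEEproof}
The first claim is Theorem~\ref{thm:main}. For the second, let $\tilde\ell$ be
the score of the additive noise $N+Z_1$. Differentiating its density gives
$\hat Z=w\tilde\ell$, where $w=(\sigma_1^2,\kappa)^\top$. Note that
$w^\top\Sd^{-1}w=\sigma_1^2+\tau_*^2$. If
$v(N+Z_1)>1/(\sigma_1^2+\tau_*^2)$, some multiple $t$ of $\Sd^{-1}w$ therefore
satisfies \eqref{eq:mgf}.

The third claim follows from the Cram\'er--Rao inequality:
$v(N+Z_1)\ge\E\,\tilde\ell^2\ge1/(\sigma_1^2+\Var N)$.

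For the last claim, we have $v(aN_0)=v(N_0)/a^2$ and
$v(aN_0+Z_1)=v(N_0+Z_1/a)/a^2$. Let $\ell_0(N_0)$ be the score of $N_0$. The
score of $N_0+Z_1/a$ is $\E[\ell_0(N_0)|N_0+Z_1/a]$. It tends to $\ell_0(N_0)$
in $L^2$, as one sees by approximating $\ell_0$ by a bounded continuous
function. Fatou's lemma gives $\liminf v(N_0+Z_1/a)\ge v(N_0)>0$, and Jensen's
inequality gives $v(N_0+Z_1/a)\le v(N_0)$.
\end{IEEEproof}

For logistic noise, for example, $\tau_-^2=3a^2$ and $\tau_+^2\le\pi^2a^2/3$.
The two conditions are then within ten percent of each other at every scale.

\section{Broadcast Channel with Arbitrary Feedback}\label{sec:iff}

We now allow any memoryless feedback channel. It may, for instance, quantize
the outputs without dither or mix them nonlinearly. The conclusion of
Theorem~\ref{thm:main} then has an exact single-letter characterization.

\begin{theorem}\label{thm:iff}
For any feedback channel $\sP_{S|Y_1Y_2}$, the following are equivalent.
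\begin{enumerate}
\item[(i)] $\Cfb=\Cwo$ under every admissible constraint.
\item[(ii)] $I(T;X|Y_1)\le I(T;X,S|Y_2)$ for every input law and every
description $T$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The proof of Theorem~\ref{thm:main} derives (i) from (ii) alone. Conversely,
suppose that $\alpha>\beta$ for some $(X,T)$. Since $T$ has a finite alphabet,
$\alpha$ and $\beta$ are continuous in total variation. We may therefore
assume that $X$ is bounded. As $\alpha>0$, the input is not constant, and
$I_0=I(X;Y_1)>0$. Put $\bar C=\log2+I_0/2$, and fix $\mu>1$ such that
\begin{equation}\label{eq:mu}
(\alpha-\mu\beta)/2>(\mu-1)\bar C .
\end{equation}

Let $F$ be a fair bit and let $L$ be a large number outside the support of
$X$. If $F=0$, set $(X^*,T^*)=(X,T)$. If $F=1$, set $X^*=L$ and let $T^*$ be a
new symbol. Then $T^*$ is a description for $X^*$. The numbers
$e_k=H(F|Y_k^*)$ tend to zero as $L\to\infty$, and
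\begin{gather*}
\alpha^*=e_1+\alpha/2,\qquad\beta^*=e_2+\beta/2,\\
C:=I(X^*;Y_1^*)=\bar C-e_1 .
\end{gather*}

We make $X^*$ capacity achieving for receiver~1 by the standard choice of
cost (see~\cite{GRV03}):
\[
c(x)=2\sigma_1^2D\big(\mathcal N(x,\sigma_1^2)\,\|\,\sP_{Y_1^*}\big),
\qquad P=2\sigma_1^2C .
\]
Then $\E\,c(X^*)=P$. Since $X^*$ is bounded, $c$ is continuous and
$c(x)=x^2+O(1+|x|)$. Also $c(L)\le2\sigma_1^2\log2<P$ for large $L$, so the
constraint is admissible. Every input with $\E\,c(X')\le P$ has
$I(X';Y_1')\le\E\,c(X')/(2\sigma_1^2)\le C$. Hence $R_1+R_2\le C$ on $\Cwo$.

Let $R_\mu$ be the maximum of $R_1+\mu R_2$ over $\Cwo$. Then
$R_\mu\le\mu C$. Taking $(U,X)=(F,X^*)$ in \eqref{eq:sup} gives
$R_\mu\ge I_0/2+\mu(\log2-e_2)$. By \eqref{eq:mu}, we can fix $L$ so large that
\begin{equation}\label{eq:between}
C<R_\mu<C+\alpha^*-\mu\beta^* .
\end{equation}

For $0<\epsilon<(R_\mu-C)/2$, choose $(U,X')$ as in Lemma~\ref{lem:code} with
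$r_1+\mu r_2\ge R_\mu-\epsilon$. Since $r_1+r_2\le C$,
\[
r_2\ge r_0:=\frac{R_\mu-C}{2(\mu-1)}>0 .
\]
To bound $\delta$, we use a result of Calmon, Polyanskiy and
Wu~\cite[Theorem~1 and Remark~1]{CPW18}. For each $A<\infty$ there is a
nondecreasing function $\phi_A$, positive on $(0,\infty)$, such that
\[
I(U;V+Z')\le I(U;V)-\phi_A\big(I(U;V)\big)
\]
whenever $\E V^2\le A$, $I(U;V)<\infty$, and $Z'\sim\mathcal N(0,1)$ is
independent of $(U,V)$. Apply this to $V=Y_1'/\sqrt\Delta$, whose second
moment is bounded by the cost constraint. We get $\delta\ge\phi_A(r_0)>0$.

Lemma~\ref{lem:code} therefore applies to $(X^*,T^*)$ with some $\lambda>0$
that does not depend on $\epsilon$. It gives a point of $\Cfb$ with
\[
R_1+\mu R_2\ge(1-\lambda)(R_\mu-\epsilon)+\lambda(C+\alpha^*-\mu\beta^*).
\]
By \eqref{eq:between}, this exceeds $R_\mu$ for small $\epsilon$. So (i)
fails.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

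The threshold phenomenon of~\cite{PP15,RPPW21} does not depend on Gaussian
feedback noise. It holds, with the same formula, for all links with a
sub-Gaussian score. A large noise variance or a large erasure probability is
not enough by itself, because at high power the sender can exploit rare
informative observations.

Two questions remain open for the power constraint. First, the cost function
built in Theorem~\ref{thm:iff} is only asymptotically quadratic. We have not
characterized all feedback channels that are useless for the single cost
$x^2$, and Corollary~\ref{cor:one} can leave a gap at a finite noise scale.
Second, the enlargement in~\cite{RPPW21} carries no restriction on the power,
whereas Theorem~\ref{thm:rare} needs large $P$. We do not know whether heavily
erased or coarsely quantized links become useless below some power level.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
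We move from $Y_1$ to $Y_2$ along a Gaussian bridge. The argument combines the
heat flow interpolation used for log-Harnack inequalities~\cite{BGL15} with
F\"ollmer's entropy formula (see~\cite{Lehec13}).

\emph{Reduction.} By continuity, we may assume that $\Pr(T=j|X,S)$ is bounded
away from zero for every $j$. Fix $j$, and let $\sQ$ be the joint law
conditioned on $T=j$. Its density $g(X,S)$ with respect to the unconditioned
law $\sP$ lies between two positive constants. We will show that
\begin{equation}\label{eq:div}
D_{Y_2}-D_{Y_1}\le D_{XS}-D_{XY_1}.
\end{equation}
Averaging over $j$ then gives \eqref{eq:fln}. The right side of
\eqref{eq:div} equals $K_1+K_2$, where
\[
K_1=D_{XZ}-D_{XZ_1},\qquad K_2=\E_\sQ\,k(X,Z),
\]
and $k(x,z)=D(\sQ_{S|x,z}\|\sP_{S|x,z})$.

Put $G(x,z)=\E_\sP[g|x,z]$ and $\xi_i=\E_\sQ[\ell_i|X,Z]$, where $\ell_i$ is
the score of link $i$. We have $\E_\sP[\,|\ell_i|\mid x,z]\le\sqrt{v_i}$. By
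Fubini's theorem, $G$ is Lipschitz in $z$, uniformly in $x$, and
$\partial_{z_i}G=G\xi_i$ almost everywhere. Under $\sP$ the two links are
independent given $(X,Z)$. The Donsker--Varadhan inequality therefore gives,
for all real $\theta_1,\theta_2$,
\begin{equation}\label{eq:dv}
\theta_1\xi_1+\theta_2\xi_2\le k(X,Z)+\tfrac12(v_1\theta_1^2+v_2\theta_2^2).
\end{equation}

\emph{The bridge.} Let $\gamma=\kappa/\sigma_1^2$. Under $\sP$, take a
standard Brownian motion $B$ and a standard normal $\Gamma$ such that
$X,Z_1,B,\Gamma$ are independent. Realize $Z_2=\gamma Z_1+\omega B_1$, and
generate $S$ from $(Y_1,Y_2)$. Extend $\sQ$ to this space by the same density
$g$. For $0\le t\le1$, set
\[
Z(t)=(1-t+t\gamma)Z_1+\omega B_t+(1-\gamma)\sigma_1\sqrt{t(1-t)}\,\Gamma .
\]
Then $Z(0)=Z_1$ and $Z(1)=Z_2$. With $a_1=\kappa-\sigma_1^2$ and
$a_2=\sigma_2^2-\kappa$, we have under $\sP$
\begin{align*}
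\Var Z(t)&=\sigma_1^2+t\Delta,\\
\Cov(Z_i,Z(t))&=\Cov(Z_i,Z_1)+ta_i .
\end{align*}

Fix a smooth, compactly supported function $\psi$, and define
\[
u(t,y)=\log\E_\sP\exp\psi\big(y+\sqrt{(1-t)\Delta}\,\Gamma\big).
\]
This function and its derivatives are bounded, and
$u_t+\frac\Delta2(u_{yy}+u_y^2)=0$. Put $\eta_t=u_y(t,X+Z(t))$.

Let $\zeta_t$ be a centered Gaussian vector whose covariance $C(t)$ is affine
in $t$. The Gaussian interpolation formula states that
\[
\frac d{dt}\E f(\zeta_t)=\frac12\sum_{i,l}C_{il}'(t)\,
\E\,\partial_i\partial_lf(\zeta_t)
\]
for smooth $f$ with bounded derivatives. For each $x$, apply it to
$\zeta_t=(Z_1,Z_2,Z(t))$ and the product $G(x,Z)\,u(t,x+Z(t))$, and include the
explicit dependence of $u$ on $t$. Integrating over $t$ and $x$ gives
\begin{multline}\label{eq:interp}
\E_\sQ\psi(Y_2)-\E_\sQ u(0,Y_1)\\
=\int_0^1\E_\sQ\Big[\eta_t(a_1\xi_1+a_2\xi_2)-\frac\Delta2\eta_t^2\Big]dt .
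\end{multline}
To justify this for Lipschitz $G$, mollify $G$ in $z$. The gradients converge
boundedly almost everywhere, and $Z$ has a density, so the integrated identity
passes to the limit.

\emph{The entropy formula.} Let $\mathcal F_t$ be generated by $X,Z_1,\Gamma$
and $(B_s)_{s\le t}$. Put
\[
M_t=\E_\sP[G(X,Z)|\mathcal F_t],\qquad
\bar\xi_t=\E_\sQ[\xi_2|\mathcal F_t].
\]
The martingale $M_t$ lies between two positive constants. Given $(X,Z_1)$, it
is a solution of the backward heat equation evaluated at $(t,B_t)$. Hence
\[
dM_t=\omega\,\E_\sP[\partial_{z_2}G|\mathcal F_t]\,dB_t
=\omega M_t\bar\xi_t\,dB_t .
\]
We have $\E_\sP M_1\log M_1=D_{XZ}$ and $\E_\sP M_0\log M_0=D_{XZ_1}$. So
It\^o's formula for $M_t\log M_t$ gives
\begin{equation}\label{eq:follmer}
K_1=\frac{\omega^2}2\int_0^1\E_\sQ\,\bar\xi_t^{\,2}\,dt .
\end{equation}

\emph{Combining the bounds.} Split $a_2=b+b'$, where $b=a_2/(1+\omega^2v_2)$.
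Then
\[
a_1^2v_1+b^2v_2+b'^2/\omega^2=\Psi .
\]
Inequality \eqref{eq:dv} holds pointwise, so we may use it with
$(\theta_1,\theta_2)=\eta_t(a_1,b)$. This gives
\[
\E_\sQ[\eta_t(a_1\xi_1+b\xi_2)]\le
K_2+\tfrac12(a_1^2v_1+b^2v_2)\,\E_\sQ\eta_t^2 .
\]
Since $\eta_t$ is $\mathcal F_t$-measurable,
\[
\E_\sQ[b'\eta_t\xi_2]=\E_\sQ[b'\eta_t\bar\xi_t]
\le\frac{b'^2}{2\omega^2}\E_\sQ\eta_t^2
+\frac{\omega^2}2\E_\sQ\bar\xi_t^{\,2}.
\]
Insert both bounds into \eqref{eq:interp}. The coefficient of
$\E_\sQ\eta_t^2$ is $(\Psi-\Delta)/2\le0$. With \eqref{eq:follmer} we obtain
\[
\E_\sQ\psi(Y_2)\le\E_\sQ u(0,Y_1)+K_1+K_2 .
\]
Now $\E_\sP e^{u(0,Y_1)}=\E_\sP e^{\psi(Y_2)}$. The Donsker--Varadhan
inequality for $Y_1$ therefore yields
\[
\E_\sQ\psi(Y_2)-\log\E_\sP e^{\psi(Y_2)}\le D_{Y_1}+K_1+K_2 .
\]
The supremum of the left side over $\psi$ is $D_{Y_2}$, which proves
\eqref{eq:div}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
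The scheme is built from known ideas. The sender broadcasts a description of
its input and feedback, as in~\cite{SW13}. The receivers decode it with their
side information, as in~\cite{Tuncel06}. The stronger receiver's spare
decoding rate $\delta$ is used as in~\cite{WW13}. We give a proof because the
alphabets are continuous and the cost is general.

Use two phases of lengths $n_1=\lfloor\lambda n\rfloor$ and $n-n_1$, and split
$W_1=(W_1',W_1'')$. All codebooks are drawn independently. We write $\imath$
for information density, and all decoders are threshold tests on $\imath$. Fix
a small $\epsilon>0$. Put $I_T=I(T;X,S)$ and
$\beta_k=I_T-I(T;Y_k)\in[0,H(T)]$, so that $\beta_2=\beta$.

\emph{First phase.} The sender transmits a codeword $X^{n_1}(W_1')$ drawn
i.i.d.\ from $\sP_X$. It then scans a list of
$\lfloor e^{n_1(I_T+2\epsilon)}\rfloor$ words $T^{n_1}(j)$ drawn i.i.d.\ from
$\sP_T$. With $\imath_j=\imath(T^{n_1}(j);X^{n_1},S^{n_1})$, it accepts word
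$j$ with probability
\[
e^{\imath_j-n_1(I_T+\epsilon)}\,1\{\imath_j\le n_1(I_T+\epsilon)\}.
\]
Let $J$ be the first accepted index, with $J=1$ if there is none.

Given $(X^{n_1},S^{n_1})$, an accepted word has the law $\sP_{T|XS}^{n_1}$
conditioned on $\{\imath\le n_1(I_T+\epsilon)\}$. By the law of large numbers,
the conditional probability $q$ of this event tends to one in probability. No
word is accepted with probability at most $\exp(-qe^{n_1\epsilon}/2)$. Hence
the law of $(X^{n_1},S^{n_1},Y_1^{n_1},Y_2^{n_1},T^{n_1}(J))$ is within $o(1)$
in total variation of the i.i.d.\ law.

Receiver $k$ forms the list
\[
\mathcal L_k=\big\{j:\imath(T^{n_1}(j);Y_k^{n_1})
\ge n_1(I(T;Y_k)-\epsilon)\big\}.
\]
Its outputs so far are independent of the description codebook, so
$\E|\mathcal L_k|\le e^{n_1(\beta_k+3\epsilon)}$. With probability tending to
one, $J\in\mathcal L_k$ and $|\mathcal L_k|\le e^{n_1(\beta_k+4\epsilon)}$.

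\emph{Second phase.} The sender uses a superposition code drawn from
$\sP_{UX'}$. The cloud center is indexed by $(W_2,J)$ and the satellite by
$W_1''$. Receiver $k$ tests only the centers with $j\in\mathcal L_k$. This
codebook is independent of the first phase, so decoding succeeds with
probability tending to one if
\[
R_2+\lambda(\beta_k+4\epsilon)<(1-\lambda)I(U;Y_k').
\]
Since $\lambda H(T)<(1-\lambda)\delta$, the condition for $k=2$ implies the one
for $k=1$. Thus $R_2$ can approach $(1-\lambda)r_2-\lambda\beta$, which is
positive.

Receiver~1 next decodes $W_1''$ at any rate below $(1-\lambda)r_1$. It then
decodes $W_1'$ from $(Y_1^{n_1},T^{n_1}(J))$. The unsent first-phase codewords
are independent of this pair, so any rate below
$\lambda I(X;Y_1,T)=\lambda(I(X;Y_1)+\alpha)$ is possible.

\emph{Cost.} With probability tending to one, the total cost is at most
$n(P+\epsilon)$. Append $O(\epsilon n)$ copies of a minimizer $x_0$ of $c$ to
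bring the average cost down to $P$. If the next symbol would ever make the
budget impossible to meet, the sender transmits $x_0$ from then on. This
happens with vanishing probability, and the constraint now holds surely.
Finally, fix a good realization of the codebooks and of the sender's
randomness, and let $\epsilon\to0$.
\end{IEEEproof}

\end{document}
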